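# One Head, One Example: Scaling Laws in the Number of Heads for In-Context Regression on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can perform Gaussian kernel regression on a manifold in context. On a general manifold, however, the known constructions transform the tokens nonlinearly before the softmax layer that averages the labels. We ask what this layer achieves by itself, with $m$ heads and a prompt of length $n$. We allow arbitrary attention weights and any decoder with a polynomial Lipschitz constant. Suppose a $d$-dimensional manifold meets the interior of its convex hull, as a cube or a torus of revolution does. With sinusoidal positional encodings, the optimal error for $\alpha$-Hölder regression is then the minimax error of $\min(m,n)$ examples, up to logarithms, with or without label noise. Without positional encodings, no number of heads gives a polynomial rate. On positively curved hypersurfaces we show that the error is governed by how well $m$ affine maps approximate the normal direction. Arbitrarily small perturbations of the sphere realize each of the scaling laws $m^{-4\alpha/j}$, $1\le j\le d-3$.

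## 1 Introduction

The attention mechanism of a transformer (Vaswani et al., 2017) averages tokens with weights that depend on a query. In in-context learning (ICL), the tokens are labeled examples of a task, and a network with frozen weights predicts the label of the query. Softmax attention then resembles the Nadaraya–Watson estimator.

Shen, Hsu, Lai and Liao (2025) made this resemblance exact for data on a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$, and obtained a rate whose exponent depends on $d$ and not on $D$. Their network has five blocks and up to $nD$ heads per block. Four ReLU-attention blocks use sinusoidal positional encodings to compute the squared distances from the query to the examples. A softmax block then averages the labels. Their experiments are on a sphere, where squared distance is an affine function of the inner product and the four preparatory blocks are unnecessary.

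This raises a question. *On other manifolds, how well can the softmax layer do without preparation, and how much does each additional head help?*

Our main observation is that a head resolves the task near a query only if the query nearly maximizes the head's linear score over $\mathcal M$. Tokens far from the maximizer are seen only through low-order moments. To state the consequences, let $\sigma$ be the noise level and put

$$
h_n=n^{-1/(2\alpha+d)}\ \text{ if }\sigma>0,\qquad h_n=n^{-1/d}\ \text{ if }\sigma=0 .
$$

The minimax squared error for $n$ examples is of order $h_n^{2\alpha}$. We introduce a geometric quantity $\Delta(m)$, which measures how well $m$ heads can be aimed at the points of $\mathcal M$. Up to logarithms, we prove that the error of one layer is at least

$$
h_n^{2\alpha}+\Delta(m)\quad\text{without positional encodings},\qquad h_n^{2\alpha}+h_m^{2\alpha}\Delta(m)\quad\text{with them}. \tag{1}
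$$

Theorem 1 is the formal statement. Together with matching constructions, it gives the following.

- **One Head, One Example.** If $\mathcal M$ meets the interior of its convex hull, the optimal error with positional encodings is $\tilde\Theta(h_{\min(m,n)}^{2\alpha})$. The minimax rate therefore requires a nearly linear number of heads.

- **A Logarithmic Barrier.** On the same manifolds, without positional encodings, the error is at least $(\log n)^{-C}$ for every $m$.

- **Dependence on the Embedding.** On positively curved hypersurfaces the first bound in (1) is attained, up to a logarithmic factor in the number of heads. For fixed $d$ and $D=d+1$, each law $\tilde\Theta(h_n^{2\alpha}+m^{-4\alpha/j})$ with $1\le j\le d-3$ occurs arbitrarily close to the sphere.

**Organization.** Sections 2 and 3 set up the problem. Section 4 relates attention to convex geometry, Section 5 states the error bounds, and Section 6 outlines the main proof. Sections 7 and 8 discuss earlier work and limitations. The appendices contain the proofs.

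**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. The pairing $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex vectors. Constants $c,C>0$ may change between lines. They depend only on the manifold, the design distribution, the Hölder class and $\sigma$, and $n$ is assumed large in terms of these. The symbol $\tilde\Theta$ hides powers of $\log n$.

## 2 Preliminaries

**Manifolds and Hölder Functions.** Let $\mathcal M\subset\mathbb R^D$ be a compact connected $d$-dimensional submanifold. Its geodesic distance $d_{\mathcal M}$ is comparable to Euclidean distance. Let $\Pi_x$ be the orthogonal projection onto its tangent space at $x$.

**Definition 1 (Hölder Class).** For $\alpha\in(0,1]$ and $L,R>0$, the class $\mathcal F$ consists of all $f:\mathcal M\to[-R,R]$ with $|f(x)-f(x')|\le L\,d_{\mathcal M}(x,x')^\alpha$.

An *ovaloid* $\Sigma$ is the smooth boundary of a convex body with positive principal curvatures. Its outward unit normal $\nu$ satisfies

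$$
c\|x-x'\|^2\le\langle\nu(x),x-x'\rangle\le C\|x-x'\|^2\qquad(x,x'\in\Sigma). \tag{2}
$$

**Attention.** We keep track of both the output of a head and its normalizer.

**Definition 2 (Softmax Head).** For tokens $z_1,\dots,z_n$ and a query vector $q$, set

$$
Z(q)=\sum_{i=1}^n e^{\langle q,z_i\rangle},\qquad A(q)=\frac1{Z(q)}\sum_{i=1}^n e^{\langle q,z_i\rangle}z_i .
$$

## 3 In-Context Regression with One Attention Layer

**Problem Setup.** A task $f$ is drawn from a distribution $\rho_f$ on $\mathcal F$. The prompt is

$$
\mathfrak s=\{x_1,y_1,\dots,x_n,y_n;x\},\qquad y_i=f(x_i)+\sigma\varepsilon_i .
$$

The points $x_1,\dots,x_n,x$ are drawn from a distribution $\rho$ on $\mathcal M$, and the $\varepsilon_i$ are standard Gaussian. All these draws are independent. The setting of Shen et al. is $\sigma=0$.

**Transformer Network Class.** Without positional encodings, the tokens are $z_i=(x_i,y_i)$. With positional encodings, they are

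$$
z_i=(x_i,\,y_i,\,\cos\omega i,\,\sin\omega i),\qquad \omega=\frac{\pi}{4n+2},
$$

which is the encoding used by Shen et al.

**Definition 3 (One-Layer Networks).** A network with $m$ heads and decoder constant $\kappa\ge1$ is a map

$$
\mathrm T(\mathfrak s)=\Psi\Big(x,\ \big(A(q_k(x)),\log Z(q_k(x))\big)_{k\in[m]}\Big).
$$

The $q_k$ are arbitrary affine maps and $\Psi$ is measurable. For each $x$, the map $\Psi(x,\cdot)$ is $\kappa$-Lipschitz in the maximum norm on the set where all coordinates of the $A$'s lie in $[-n,n]$.

We write $q_k=(\xi_k,\gamma_k,\eta_k)$ for the covariate, label and position components. The last is absent without positional encodings. Scores may depend on the labels, and their size is unrestricted.

**Remark 1.** The class contains a standard softmax block with residual connections and a feed-forward network of bounded depth. If its size and weights are polynomial in $n$, then so is $\kappa$. Attention to the query token and to padding tokens is covered too. Those tokens depend only on $x$, so they mix the head's output with a function of $x$, in a proportion that is a logistic function of $\log Z$. In particular, the one-block softmax networks of Shen et al. with polynomial parameters belong to the class.

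We study

$$
\mathcal R(n,m)=\sup_{\rho_f}\ \inf_{\mathrm T}\ \mathbb E\big(\mathrm T(\mathfrak s)-f(x)\big)^2
$$

without positional encodings, and the corresponding quantity $\mathcal R_{\rm PE}(n,m)$ with them. Lower bounds on these apply to every training method and every number of training tasks. Each of our upper bounds is achieved by a single network for all $f\in\mathcal F$. We put $\Lambda=\log(n\kappa)$.

## 4 Bridging Attention to Convex Geometry

**Aiming a Head.** If the tokens carried the additional coordinate $\|x_i\|^2$, one head with score $h^{-2}(2\langle x,x_i\rangle-\|x_i\|^2)$ would be the Gaussian kernel estimator. By Lemma 4 below, it would attain the minimax rate on every manifold. Without this coordinate the score is linear in $x_i$, and it peaks where a supporting hyperplane touches $\mathcal M$.

**Definition 4 (Aiming Error).** For $x\in\mathcal M$ and $\xi\neq0$, let

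$$
\theta(x,\xi)=\Big(\max_{x'\in\mathcal M}\frac{\langle\xi,x'-x\rangle}{\|\xi\|}\Big)^{1/2},
$$

and let $\theta(x,0)=1$. Taking the infimum over affine maps $\xi_k:\mathbb R^D\to\mathbb R^D$, define

$$
\Delta(m)=\inf_{\xi_1,\dots,\xi_m}\int_{\mathcal M}\min_{k}\theta(x,\xi_k(x))^{2\alpha}\,d\rho(x).
$$

Suppose $\mathcal M$ has no boundary, and let $x^*$ maximize $\langle\xi,\cdot\rangle$ on $\mathcal M$. Then for $x,x'\in\mathcal M$,

$$
\|\Pi_x\xi\|\le C\,\theta(x,\xi)\|\xi\|,\qquad \langle\xi,x^*-x'\rangle\le C\|\xi\|\,\|x^*-x'\|^2. \tag{3}
$$

Indeed, moving a distance $s$ from $x$ along the geodesic in the direction $\Pi_x\xi$ raises the score by at least $s\|\Pi_x\xi\|-Cs^2\|\xi\|$. Optimizing over $s$ gives the first inequality. The second is Taylor's formula at $x^*$, where $\Pi_{x^*}\xi=0$.

**What a Misaimed Head Sees.** Suppose some token outscores a whole complex neighborhood of a group of tokens. Then the group affects the head only through its moments.

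**Lemma 1 (Shielding Lemma).** *Let $z(u)$ be holomorphic near the polydisc $\{u\in\mathbb C^p:\|u\|_\infty\le2\}$, and suppose that on this polydisc*

$$
\|z(u)\|_\infty\le n,\qquad \operatorname{Re}\langle q,z(u)\rangle\le s^* .
$$

*Consider at most $n$ tokens $z_i=z(u_i)$ with $u_i\in[-1,1]^p$. Suppose the moments $\sum_iu_i^\beta$, $\beta\in\{0,\dots,P\}^p$, are known to accuracy $2^{-P}$. Then they determine $\sum_ie^{\langle q,z_i\rangle-s^*}(1,z_i)$ to accuracy $C_pn^22^{-P}$ in each coordinate.*

**Remark 2 (Uniformity).** Neither the moments nor the accuracy depend on $q$. One list of moments serves any number of heads, at any temperature.

## 5 Error Bounds in the Number of Heads

**Assumption 1.** $\mathcal M$ is a compact connected real-analytic submanifold without boundary, and it lies in no hyperplane.

**Assumption 2.** $\rho$ has a positive real-analytic density on $\mathcal M$. For example, $\rho$ may be uniform.

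The hyperplane condition loses nothing, since one can replace $\mathbb R^D$ by the affine hull of $\mathcal M$. Both assumptions are in force below, except when we treat the cube.

**Theorem 1.** *For all $m\ge1$ and $\kappa\ge1$,*

$$
\mathcal R(n,m)\ge c\,h_n^{2\alpha}+\Lambda^{-C}\Delta(m),\qquad
\mathcal R_{\rm PE}(n,m)\ge c\,h_n^{2\alpha}+\Lambda^{-C}h_m^{2\alpha}\Delta(m).
$$

The second bound is sharp whenever part of the manifold lies inside its convex hull.

**Theorem 2.** *Suppose $\mathcal M$ meets the interior of its convex hull, or $\mathcal M=[0,1]^d\subset\mathbb R^d$ with the uniform distribution. Then $\mathcal R(n,m)\ge\Lambda^{-C}$ for every $m$. If $\kappa\ge n^5$, then*

$$
\Lambda^{-C}\,h_{\min(m,n)}^{2\alpha}\ \le\ \mathcal R_{\rm PE}(n,m)\ \le\ C\,h_{\min(m,n)}^{2\alpha}.
$$

The upper bound comes from a network in which each head copies one example and the rest of the prompt is discarded. For polynomial $\kappa$, no use of the heads improves on this by more than a power of $\log n$.

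The first bound of Theorem 1 is sharp on ovaloids.

**Theorem 3.** *Suppose $\mathcal M$ is contained in an ovaloid $\Sigma$.*

1. *We have $\mathcal R(n,m)\le C(h_n^{2\alpha}+m^{-4\alpha/d})$. If $\Sigma$ is an ellipsoid, then $\mathcal R(n,1)\le Ch_n^{2\alpha}$.*
2. *If $\mathcal M=\Sigma$ and $m\le n$, then $\mathcal R(n,\lceil Cm\log n\rceil)\le C(h_n^{2\alpha}+\Delta(m))$.*

It remains to evaluate $\Delta(m)$. For $b>0$ and $1\le j\le d$, define an ovaloid in $\mathbb R^{d+1}$ by

$$
\mathcal M_j=\{\Phi=b\},\qquad \Phi(x)=\sum_{l\le j}\big(e^{x^{(l)}}-1-x^{(l)}\big)+\frac12\sum_{l>j}(x^{(l)})^2,
$$

where $x^{(l)}$ is the $l$-th coordinate. As $b\to0$, the rescaled hypersurface $\mathcal M_j/\sqrt{2b}$ converges smoothly to the unit sphere.

**Theorem 4.** *Let $m\ge2$.*

1. *On $\mathcal M_j$ we have $\Delta(m)\le Cm^{-4\alpha/j}$. If $j\le d-3$, we also have $\Delta(m)\ge c\,(m\log^2m)^{-4\alpha/j}$.*
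2. *On an ovaloid of dimension $d\ge2$ other than an ellipsoid, $\Delta(m)\ge c\,(m\log m)^{-4\alpha}$. The example $\mathcal M_1$ shows that this exponent is sharp.*
3. *In any codimension, if no nonzero affine vector field is everywhere normal to $\mathcal M$, then $\Delta(m)\ge c\,m^{-C}$. This condition holds for a $C^1$-open and dense set of embeddings.*

For polynomial $\kappa$, $m\le n$ and $j\le d-3$, Theorems 1, 3 and 4 give

$$
\mathcal R(n,m)=\tilde\Theta\big(h_n^{2\alpha}+m^{-4\alpha/j}\big)\qquad\text{on }\mathcal M_j .
$$

Up to logarithms, $h_n^{-j/2}$ heads are therefore necessary and sufficient for the minimax rate on $\mathcal M_j$ without positional encodings.

## 6 Roadmap for the Proof of Theorem 1

We prove a bound for each query separately and then integrate it. Put $m_0=1$ without positional encodings and $m_0=m$ with them.

**Proposition 1.** *There are constants $r_0,C_0$ and a finite open cover of $\mathcal M$ with the following property. Let $V$ belong to the cover, let $m_0\le n$, and let $C_0(\log n/n)^{1/d}\le r\le r_0$. Then there is a task distribution such that, for every network and every $x\in V$ with $\min_k\theta(x,\xi_k(x))\ge C_0r$,*

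$$
\mathbb E\big[(\mathrm T(\mathfrak s)-f(x))^2\mid x\big]\ge\Lambda^{-C}(r\,h_{m_0})^{2\alpha}.
$$

**Hiding Signs in Cells.** The task has many small bumps with random signs inside cells of size $r$. Larger bumps outside the cells supply tokens that outscore the tokens inside.

**Reducing the Prompt to Moments.** Apart from $O(m_0\log^2n)$ exceptions on average, the tokens in the query's cell fall into $O(m_0\log^2n)$ groups to which Lemma 1 applies.

**Counting Information.** Without noise, each group carries a polylogarithmic number of bits. With noise this count is too weak, because one example carries much less than one bit. We therefore use tasks that share their low-order population moments. After a few tokens are removed, the law of a group's empirical moments hardly depends on the task.

**Shifting the Cells.** It follows that the average bump's sign cannot be guessed reliably. A random shift of the cells makes the bump at the query an average one.

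## 7 Related Works

The closest work is Shen et al. (2025), whose regression problem and positional encoding we use. Minimax or nearly minimax upper bounds for ICL were also proved by Kim, Nakamaki and Suzuki (2024), Ching et al. (2026), Seo and Kim (2026), and Anato, Sakai and Imaizumi (2026). Ching et al. need only one head per layer on the cube, at logarithmic depth, while Theorem 2 shows that a single softmax layer needs nearly $n$. Anato et al. also prove a lower bound over Besov classes for predictors affine in the labels. Our bounds allow nonlinear dependence on the labels and come from the geometry of the covariates.

On the sphere, the kernel interpretation of one head is well known (Cheng, Chen and Sra, 2024; Collins et al., 2024). The ellipsoid statement in Theorem 3 is its affine version. Tandon et al. (2026) remove the restriction to spheres by computing $\|x_i\|^2$ in a bilinear layer. Brody, Alon and Yahav (2023) observed that a key inside the convex hull cannot receive the largest score, as Demeter, Kimmel and Downey (2020) had for output embeddings. This observation leaves open whether many heads and a decoder can recover the information. To our knowledge, no earlier work determines the nonparametric rate of a softmax layer in terms of both $m$ and $n$ on these manifolds.

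Lower bounds on the size of one attention layer are known for other tasks (Sanford, Hsu and Telgarsky, 2023; Amsel, Yehudai and Bruna, 2024; Hsu and Xu, 2026). Like the communication argument of Sanford et al., our proof compresses part of the input. Without positional encodings, our message length does not depend on the number of heads.

Several tools are borrowed. Moment expansions of exponential sums go back to the fast Gauss transform (Greengard and Strain, 1991) and are used in fast attention algorithms (Alman and Song, 2023; Huang and Chen, 2026). The removal step in Lemma 3 follows the idea of Dunagan and Vempala (2004). Our choice of signs is the classical pigeonhole argument for the Prouhet–Tarry–Escott problem.

## 8 Conclusion and Discussion

**Conclusion.** The intrinsic dimension does not determine the rate of a softmax layer acting on linearly embedded tokens. If the manifold enters the interior of its convex hull, positional encodings make each head worth about one example. On ovaloids, the value of a head depends on how closely an affine map can follow the normal. One nonlinear feature, $\|x_i\|^2$, removes both restrictions.

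**Discussion.** We have not optimized the logarithmic factors, and the lower bounds use analyticity. The upper bounds are existence results: the decoder receives the heads separately, the weights may depend on $\mathcal M$, and training is not analyzed. On ovaloids with positional encodings, our bounds do not match. We also do not know whether any ovaloid has the exponent $4\alpha/d$ of Theorem 3.

## A Fundamental Lemmas

The first lemma handles the positional part of the scores.

**Lemma 2 (Blocking Lemma).** *Let $g_k(t)=\langle\eta_k,(\cos\omega t,\sin\omega t)\rangle$ for $k\in[m]$, and let $\ell_0$ be a power of two. All but $O(m\ell_0)$ indices of $[n]$ can be partitioned into $O(m\log n)$ intervals, called blocks, of length at least $\ell_0$, with the following property. For each block, of length $\ell$ and midpoint $t_0$, and each $k$, there is an interval $I'\subset[n]$ of length $\ell$ with*

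$$
\operatorname{Re}g_k(t)\le\min_{i\in I'}g_k(i)\qquad\text{for all }t\in\mathbb C\text{ with }|t-t_0|\le\ell .
$$

The next lemma says that empirical moments, after a few removals, reveal only population moments.

**Lemma 3 (Dilution Lemma).** *Let $P\ge\log n$ be an integer, $\lambda=4^{-P}$ and $K=P^{d+5}$. Let $\psi(v)=(v^\beta)_{\beta\in\{0,\dots,P\}^d}$. Given at most $n$ vectors $w_i\in[-1,1]^{(P+1)^2}$, there is a set $O$ of at most $P^C$ indices with the following property.*

*Let $(v_i)$ and $(v_i')$ be two families of independent points of $[-1,1]^d$, each point having density at least $1/2$ with respect to the uniform distribution. Suppose $\mathbb Ev_i^\beta=\mathbb E(v_i')^\beta$ for all $i$ and all $\beta\in\{0,\dots,K\}^d$. If $\zeta$ is an independent standard Gaussian vector, then the laws of*

$$
\sum_{i\notin O}w_i\otimes\psi(v_i)+\lambda\zeta\qquad\text{and}\qquad\sum_{i\notin O}w_i\otimes\psi(v_i')+\lambda\zeta
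$$

*are within $n^{-2}$ in total variation.*

The upper bounds use a version of the classical Nadaraya–Watson estimate.

**Lemma 4 (Kernel Lemma).** *Let $x\in\mathcal M$ and $h_n\le h\le C$. Suppose $ct^2-C\le g(x')\le Ct^2+C$ on $\mathcal M$, where $t=\|x'-x\|/h$. Then for every $f\in\mathcal F$, the average of the $y_i$ with weights proportional to $e^{-g(x_i)}$ estimates $f(x)$ with mean squared error at most $Ch^{2\alpha}$.*

The estimates of $\Delta(m)$ use a standard sublevel bound.

**Lemma 5 (Sublevel Lemma).** *Let $\mathcal V$ be a finite-dimensional space of functions analytic near a closed cube, $e$ a unit vector, and $k\ge1$. For all $E\in\mathcal V$ and $s,t>0$, the part of the cube where $|E|\le s$ and $|\partial_e^kE|\ge t$ has volume at most $C(s/t)^{1/k}$.*

## B Deferred Proofs

### B.1 Proof of Lemma 1

Each coordinate of $e^{\langle q,z(u)\rangle-s^*}(1,z(u))$ has modulus at most $n$ on the polydisc. By Cauchy's estimate, its Taylor coefficient of $u^\beta$ is at most $n2^{-|\beta|}$ in modulus. Dropping the terms with some $\beta_l>P$ costs at most $C_pn2^{-P}$ per token. The remaining sum is a linear combination of the moments, with coefficients of total size at most $2^pn$. ∎

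### B.2 Proof of Lemma 2

We may ignore any $k$ with $\eta_k=0$. The real critical points of $g_k$ are $4n+2$ apart, so at most one lies in $[1,n]$. Let $F$ consist of these points together with $1$ and $n$.

Call a dyadic interval of $[n]$ admissible if its length $\ell$ is at least $\ell_0$ and its midpoint is at distance at least $100\ell$ from $F$. The blocks are the maximal admissible intervals. The parent of a block is not admissible, so a block of length $\ell$ lies within $O(\ell)$ of $F$. Hence there are $O(m)$ blocks of each length. Every uncovered index is within $101\ell_0$ of $F$.

The midpoint $t_0$ of a block is at least $100\ell$ from every real critical point of $g_k$, so

$$
|g_k'(t_0)|\ge60\|\eta_k\|\omega^2\ell .
$$

On the disc $|t-t_0|\le4\ell$ we have $|g_k''|\le2\|\eta_k\|\omega^2$. The first-order Taylor remainder there is therefore at most $\frac12\ell|g_k'(t_0)|$.

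It follows that $\operatorname{Re}g_k\le g_k(t_0)+\frac32\ell|g_k'(t_0)|$ on the disc of radius $\ell$. The reverse inequality holds at real points between $2\ell$ and $4\ell$ from $t_0$ in the direction of increase. These points include $\ell$ consecutive indices of $[n]$. ∎

### B.3 Proof of Lemma 3

Put $p=(P+1)^2$, $p'=(P+1)^d$, $\mu=P^{3d+8}$ and $k=P^{d+4}$.

**Removing outliers.** Start with $O=\emptyset$ and let $\Gamma=\lambda^2I+\sum_{i\notin O}w_iw_i^\top$. While some remaining index has $w_i^\top\Gamma^{-1}w_i>1/\mu$, move it to $O$. Each move multiplies $\det\Gamma$ by at most $1-1/\mu$. Since $\lambda^{2p}\le\det\Gamma\le(n+1)^p$, there are at most $C\mu pP$ moves. At the end,

$$
\mu\,w_iw_i^\top\preceq\Gamma\qquad(i\notin O). \tag{4}
$$

**A bound for one polynomial.** Let $g$ be a real polynomial of degree at most $P$ in each variable, with variance $s^2$ under the uniform distribution. We claim that if $v$ has density at least $1/2$, then

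$$
|\mathbb Ee^{\mathrm ig(v)}|\le1-cP^{-2d-4}\min(1,s^2). \tag{5}
$$

Let $G=\max_l\sup|\partial_lg|$, so that $G\ge s/(2d)$. By Markov's polynomial inequality, some $|\partial_lg|$ lies in $[G/2,G]$ throughout a subcube of side $\delta=1/(2dP^2)$. Integrate along direction $l$. For any $\vartheta$, the average of $1-\cos(g-\vartheta)$ over this subcube is at least $c\min(1,G^2\delta^2)$. Taking $\vartheta=\arg\mathbb Ee^{\mathrm ig(v)}$ proves (5).

**Comparing characteristic functions.** Fix a frequency $t\in\mathbb R^{pp'}$. Let $g_i=\langle t,w_i\otimes\psi\rangle$, with uniform variance $s_i^2$. We have $s_i^2=w_i^\top Bw_i$ for a positive semidefinite $B$ with $\operatorname{tr}B\le p'\|t\|^2$. By (4),

$$
\mu\max_{i\notin O}s_i^2\le\lambda^2p'\|t\|^2+\sum_{i\notin O}s_i^2. \tag{6}
$$

Suppose first that $\max_{i\notin O}s_i\le1$. Expansion in Legendre polynomials gives $|g_i-\bar g_i|\le p'$, where $\bar g_i$ is the uniform mean. The first $k$ terms of the series for $e^{\mathrm i(g_i-\bar g_i)}$ have degree at most $K$ in each variable, so they have the same expectation at $v_i$ and $v_i'$. The remainder is at most $(p')^k/k!\le e^{-k}$. The two products of characteristic functions thus differ by at most $2ne^{-k}$.

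Otherwise, dividing (6) by $\max s_i^2$ gives

$$
\mu\le\lambda^2p'\|t\|^2+\sum_{i\notin O}\min(1,s_i^2).
$$

By (5), each of the two products, multiplied by $e^{-\lambda^2\|t\|^2/4}$, is then at most $e^{-cP^{-2d-4}\mu}=e^{-ck}$ in modulus.

The Gaussian term contributes the factor $e^{-\lambda^2\|t\|^2/2}$. In both cases, the characteristic functions of the two random vectors therefore differ by at most $e^{-ck}e^{-\lambda^2\|t\|^2/4}$. By Fourier inversion, the $L^1$ distance between their densities on $[-2n,2n]^{pp'}$ is at most

$$
(Cn/\lambda)^{pp'}e^{-ck}\le\exp(CP^{d+3}-cP^{d+4}).
$$

Each law has mass at most $pp'\lambda^2/n^2$ outside this cube. ∎

### B.4 Proof of Proposition 1

**Step 1: Charts.** Around any point, take an analytic chart whose derivative at the origin is an isometry. Replace its first coordinate by the integral of the density of $\rho$ along that coordinate, divided by the density at the origin. In the new chart $\rho$ has constant density, and the derivative at the origin is unchanged.

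Shrinking the domain gives a chart $\varphi:(-3\bar r,3\bar r)^d\to\mathcal M$ that is 2-bi-Lipschitz into $\mathbb R^D$ and extends holomorphically near the closed cube. Finitely many sets $V=\varphi((-\bar r,\bar r)^d)$ cover $\mathcal M$. Fix one of them, and take $r_0$ small.

**Step 2: The task distribution.** Let $P=\lceil20\Lambda\rceil$, and let $\lambda$ and $K$ be as in Lemma 3. Put

$$
J=2\lceil\Lambda^{C_1}/h_{m_0}\rceil,\qquad N=J^d,\qquad a=c_0r^\alpha,\qquad a'=\tfrac12aJ^{-\alpha}.
$$

Here $c_0\le1$ is small. The exponent $C_1$ is chosen in Step 6, and the exponents $C$ before that choice do not depend on it.

Draw a shift $\tau$ uniformly from $(r/J)\{0,\dots,10J-1\}^d$. The *cells* are the sets $\varphi(u_0+[-r,r]^d)$ with $u_0\in(\tau+10r\mathbb Z^d)\cap(-2\bar r,2\bar r)^d$.

Divide each cell into $N$ equal subcubes indexed by $j\in[J]^d$. On each subcube place a translate of one bump. The bump equals $a'$ on the central half-open cube of side $r/J$, called its plateau, and decreases linearly to zero at the boundary. Multiply bump $j$ by a sign $S_j$.

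To choose the signs, classify the vectors $S\in\{\pm1\}^N$ with $\sum_jS_j=0$ by the integers

$$
\sum_jS_jj^\beta,\qquad\beta\in\{0,\dots,K\}^d .
$$

There are at most $\exp(CK^{d+1}\log J)$ classes, so a largest class $\mathcal S$ satisfies

$$
\log_2|\mathcal S|\ge N-\Lambda^C. \tag{7}
$$

Each cell receives an independent uniform element of $\mathcal S$.

Next choose a maximal $r$-separated set of *sites* among the points of $\mathcal M$ at distance at least $r$ from all cells. The points $\varphi(u_0+(5r,\dots,5r))$ are eligible, so every point of $\mathcal M$ is within $Cr$ of a site.

Around each site place a radial function with Lipschitz constant $Ca/r$ and values in $[-a,a]$. It equals $a$ at distances up to $0.1r$, equals $-a$ at distances in $[0.2r,0.3r]$, and vanishes beyond $0.4r$. The ball and the annulus each have $\rho$-measure at least $c_1r^d$.

Let $f$ be the sum of all these functions. Their supports do not overlap, and each has height at most $Cc_0$ times its width to the power $\alpha$. Hence $f\in\mathcal F$ for small $c_0$.

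**Step 3: Tokens that outscore a cell.** Let $\ell_0$ be the least power of two above $10\log n/(c_1r^d)$. For large $C_0$ we have $\ell_0\le n$. For $\ell_0\le\ell\le n$, define $t_\ell\ge0$ and $Y_\ell$ by

$$
\mathbb P(\varepsilon_1>t_\ell)=\frac{5\log n}{c_1r^d\ell},\qquad Y_\ell=a+\sigma t_\ell .
$$

Consider the following event $\mathcal E$. All labels satisfy $|y_i|\le\log n$. Also, for every site and every interval of $\ell\ge\ell_0$ indices, the interval contains two tokens within $0.3r$ of the site, one with $y_i\ge Y_\ell$ and one with $y_i\le-Y_\ell$. We call these tokens *guards*. They lie outside all cells.

A given guard fails to exist with probability at most $n^{-5}$. There are at most $n$ sites and $n^2$ intervals. Thus $\mathbb P(\mathcal E)=1-o(1)$, uniformly in the task.

**Step 4: A summary of the query's cell.** Fix a network and a query $x$ as in the proposition. The vectors $q_k=q_k(x)$ are now fixed. Without positional encodings, use $[n]$ as the only block. With them, use the blocks of Lemma 2. The blocks do not depend on $\tau$.

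Condition on a shift for which $x$ lies in a cell $Q$, with center $u_0$ and sign vector $S$. For $x_i\in Q$ write $x_i=\varphi(u_0+rv_i)$, where $v_i\in[-1,1]^d$. Let $f_S(v)$ denote the task on $Q$ in these coordinates. For every bounded measurable $F$ and every $\beta\in\{0,\dots,K\}^d$,

$$
\int v^\beta F(f_S(v))\,dv\quad\text{is the same for all }S\in\mathcal S. \tag{8}
$$

To see this, split $F$ into even and odd parts. The even part does not involve the signs. The odd part contributes $\sum_jS_jg(j)$ for a polynomial $g$ of degree at most $K$ in each variable.

Let $W$ record which indices have $x_i\in Q$, together with their labels. By (8) with $\beta=0$, $W$ is independent of $S$.

Call a token in $Q$ *exceptional* if its index lies in no block, or if it lies in a block of length $\ell$ and $|y_i|>Y_\ell-a/2$. The latter forces $|\varepsilon_i|>t_\ell$, which happens for $O(\log n)$ tokens of $Q$ per block in expectation. The expected number of exceptional tokens is therefore $O(m_0\log^2n)$.

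For each block, cut $[-Y_\ell+a/2,\,Y_\ell-a/2]$ at the points $\pm(1-2^{-l})Y_\ell$, $l\ge0$. This gives $O(\log n)$ intervals, each no longer than its distance to $\{\pm Y_\ell\}$. A *group* consists of the tokens of $Q$ in one block and one such label interval. There are $O(m_0\log^2n)$ groups, and at most $n$ are nonempty.

Suppose the label interval has midpoint $y_0$ and half-length $\delta$, and the block has midpoint $t_0$. The tokens of the group then have the form $z(u_i)$ with $u_i\in[-1,1]^{d+2}$, where

$$
z(v,s,s')=\big(\varphi(u_0+rv),\ y_0+\delta s,\ \cos\omega(t_0+\ell s'/2),\ \sin\omega(t_0+\ell s'/2)\big).
$$

The last two coordinates are omitted without positional encodings. The monomials $u_i^\beta$ form a vector $w_i\otimes\psi(v_i)$ as in Lemma 3, and $w_i$ is determined by $W$.

If $\sigma>0$, remove from each group the set $O$ of Lemma 3 and declare those tokens exceptional too. The exceptional set is still determined by $W$, and its expected size is at most $m_0\Lambda^C$.

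The summary $U$ has two parts:

- the positions $v_i$ of the exceptional tokens;
- for each nonempty group, the vector $\sum_iw_i\otimes\psi(v_i)$ plus independent Gaussian noise of standard deviation $\lambda$ in each coordinate.

Since $\rho$ has constant density in the chart, **the law of $(S,W,U)$ does not depend on the shift.** Given $W$ and the shift, the tokens outside $Q$ are independent of $(S,U)$.

**Step 5: The summary determines the prediction.** Add to $\mathcal E$ the requirement that all the added noises are at most $2^{-P}$ in size. Its probability is still $1-o(1)$.

Fix a head $(\xi,\gamma,\eta)$ and a group. Let $s^*$ be the head's largest score on tokens outside $Q$. We check the hypothesis of Lemma 1 on $\mathcal E$. The bound $\|z\|_\infty\le n$ is clear.

Choose a guard at a site within $Cr$ of a maximizer of $\langle\xi,\cdot\rangle$. Take its index in the interval $I'$ of Lemma 2, or in $[n]$ without positional encodings. Take its label to have the sign of $\gamma$. We compare the three parts of the score on the polydisc of radius 2.

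- *Covariate.* Write $\theta=\theta(x,\xi)\ge C_0r$. Taylor's formula and (3) give
$$
|\langle\xi,\varphi(u_0+rv)-x\rangle|\le C\|\xi\|(r\theta+r^2)\le\tfrac12\|\xi\|\theta^2
$$
for large $C_0$. By (3), the guard's covariate $x'$ satisfies $\langle\xi,x'-x\rangle\ge\|\xi\|(\theta^2-Cr^2)\ge\frac12\|\xi\|\theta^2$.
- *Label.* We have $|\operatorname{Re}(y_0+\delta s)|\le Y_\ell$, while the guard's label score is at least $|\gamma|Y_\ell$.
- *Position.* The required inequality is Lemma 2.

Adding the three comparisons gives $\operatorname{Re}\langle q,z(u)\rangle\le s^*$.

Apply Lemma 1 to every group, and add the exact contributions of the exceptional and outside tokens. Since $Z(q)e^{-s^*}\ge1$, this recovers $A(q)$ and $\log Z(q)$ to accuracy $Cn^42^{-P}$, for all heads at once.

We have $a'\ge n^{-3}\kappa^{-1}$ for large $n$, and $2^{-P}\le(n\kappa)^{-13}$. Consequently, on $\mathcal E$, a function of $W$, $U$, the shift and the outside tokens approximates $\mathrm T(\mathfrak s)$ within

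$$
C\kappa n^42^{-P}\le a'/2. \tag{9}
$$

**Step 6: The summary says little about the signs.** Given $(S,W)$, the positions $v_i$ are independent. The information about $S$ in the exceptional positions is therefore at most the expected sum of their divergences from any reference laws that depend only on $W$.

*The case $\sigma=0$.* Compare the law of $(v_i,y_i)$ given $S$ with the law obtained when the label receives a fresh random sign. The first has density at most 2 with respect to the second. Their label marginals agree because $\sum_jS_j=0$. Each exceptional position thus contributes at most one bit.

Each noisy moment contributes at most $\frac12\log_2(1+n^2/\lambda^2)=O(P)$ bits, by the capacity of the Gaussian channel. Hence

$$
I(S;U\mid W)\le m_0\Lambda^C. \tag{10}
$$

In this case put $\tilde U=U$.

*The case $\sigma>0$.* Given $S$ and $y_i$, the density of $v_i$ is proportional to $\exp(-(y_i-f_S(v))^2/2\sigma^2)$. If $|y_i|\le\log n$, this density is $1+O(a'\log n)$ with respect to the uniform distribution. For large $C_1$ it is at least $1/2$, and its divergence from the uniform distribution is $O(a'^2\log^2n)$. By (8), its moments of degree at most $K$ in each variable do not depend on $S$.

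Define $\tilde U$ by redrawing each group's noisy moments from their law given $W$ and one fixed $S^0\in\mathcal S$. If some label in $W$ exceeds $\log n$ in size, let $\tilde U$ be empty. By Lemma 3, the laws of $(S,W,U)$ and $(S,W,\tilde U)$ are within $o(1)$ in total variation. In $\tilde U$ only the exceptional positions depend on $S$, so

$$
I(S;\tilde U\mid W)\le m_0\Lambda^CJ^{-2\alpha}. \tag{11}
$$

By the definition of $J$, we have $J^d\ge\Lambda^{C_1}m_0$ if $\sigma=0$, and $J^{d+2\alpha}\ge\Lambda^{C_1}m_0$ if $\sigma>0$. In both cases $N\ge\Lambda^{C_1}$. For large $C_1$, the bounds (7), (10) and (11) therefore give $H(S\mid W,\tilde U)\ge0.9N$ bits.

Let $p_j$ be the least probability of error in guessing $S_j$ from $(W,U)$. The binary entropy function is concave and is less than $0.9$ at $0.3$. Fano's inequality, applied to each sign, gives

$$
\frac1N\sum_jp_j\ge0.3-o(1). \tag{12}
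$$

**Step 7: Averaging over the shift.** For each $j\in[J]^d$, exactly one shift puts $x$ on the plateau of bump $j$ of its cell. These shifts are distinct, and each has probability $(10J)^{-d}$. Under this shift, $f(x)=a'S_j$.

Guess $S_j$ by the sign of the approximation in (9). The outside tokens carry no further information about $S$, so the guess fails with probability at least $p_j$. On $\mathcal E$, failure implies $|\mathrm T(\mathfrak s)-f(x)|\ge a'/2$. By (12),

$$
\mathbb E\big[(\mathrm T(\mathfrak s)-f(x))^2\mid x\big]\ge\frac{a'^2}{4(10J)^d}\sum_j\big(p_j-o(1)\big)\ge c\,a'^2\ge\Lambda^{-C}(r\,h_{m_0})^{2\alpha}.\qquad∎
$$

### B.5 Proof of Theorem 1

We first recall the classical bound. Fill a fixed chart with bumps of width $ch_n$, height $ch_n^\alpha$ and independent signs. If $\sigma>0$, flipping one sign changes the law of the examples by divergence at most $Cnh_n^{d+2\alpha}\le C$. If $\sigma=0$, a given bump contains no example with probability at least $c$. In either case each sign is misjudged with probability at least $c$, so every predictor has risk at least $ch_n^{2\alpha}$.

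Since $\Delta$ is bounded, this settles the case $m_0>n$. Otherwise give this task distribution weight $1/2$. Spread the remaining weight equally over the $O(\log n)$ distributions of Proposition 1, for all $V$ and all dyadic $r$ in the allowed range. The mixture does not depend on the network.

Let $\theta(x)=\min_k\theta(x,\xi_k(x))$. If $\theta(x)\ge C(\log n/n)^{1/d}$, apply the proposition with the largest allowed dyadic $r\le\theta(x)/C_0$. This contributes at least $\Lambda^{-C}h_{m_0}^{2\alpha}\theta(x)^{2\alpha}$ to the risk at $x$. At all other queries $\theta(x)^{2\alpha}\le C\Lambda^2h_n^{2\alpha}$, which the classical bound absorbs. Integrating over $x$ proves the theorem. ∎

### B.6 Proof of Lemma 4

We use that $\rho$ gives mass comparable to $t^d$ to balls of small radius $t$. Adding a constant to $g$, assume $g\ge ct^2$. Put $Z_s=\sum_ie^{-sg(x_i)}$ and $\bar n=nh^d\ge1$, and let $w_i$ be the normalized weights.

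We have $\mathbb EZ_{1/2}\le C\bar n$. By Chernoff's bound, $Z_1\ge c\bar n$ except with probability $e^{-c\bar n}$. Also $-\log Z_1\le\min_ig(x_i)$, which has bounded expectation. Hence $\mathbb E\log(\bar n/Z_1)\le C$.

Convexity of $s\mapsto\log Z_s$ gives

$$
\sum_iw_ig(x_i)\le2\log(Z_{1/2}/Z_1),
$$

so $\mathbb E\sum_iw_i\|x_i-x\|^2\le Ch^2$. By Jensen's inequality, the error due to the variation of $f$ has mean square at most $Ch^{2\alpha}$. The noise contributes

$$
\sigma^2\,\mathbb E\sum_iw_i^2\le\sigma^2\,\mathbb E\min(1,1/Z_1)\le C\sigma^2/\bar n\le Ch^{2\alpha}.\qquad∎
$$

### B.7 Proof of Theorem 2

**Lower bounds.** For a set of $x\in\mathcal M$ of positive measure, a ball of fixed radius about $x$ lies in the convex hull. At these points $\theta(x,\xi)\ge c$ for all $\xi$. Thus $\Delta(m)\ge c$, and Theorem 1 applies.

For the cube, repeat B.4 with $\varphi$ a translation onto a central subcube and $r$ a small constant. The sets around the sites still have measure at least $c_1r^d$. The inequalities (3) were used only for the covariate comparison in Step 5. There, both error terms are trivially at most $Cr\|\xi\|$, which suffices because $\theta\ge c$. Mixing with the classical distribution of B.5 gives the stated bounds.

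**Upper bound.** Let $m'=\min(m,n)$. For $k\le m'$ take $q_k=\beta(0,0,\cos\omega k,\sin\omega k)$. The attention weights are deterministic, and $A(q_k)\to z_k$ as $\beta\to\infty$.

Let the decoder apply the Gaussian kernel estimator of bandwidth $h_{m'}$ to these $m'$ outputs. Its Lipschitz constant on $[-n,n]$ is at most $Cn^2h_{m'}^{-2}\le n^5$. As $\beta\to\infty$, the risk converges, uniformly in $f$, to that of the kernel estimator on $m'$ examples. Lemma 4, whose proof holds for every sample size, bounds this by $Ch_{m'}^{2\alpha}$. ∎

### B.8 Proof of Lemma 5 and Two Consequences

By Gabrielov's theorem (1968), the fibers of a compact semianalytic family have a bounded number of connected components. Normalize the pair $(E,t)$. It follows that, on each line parallel to $e$, the set $\{|\partial_e^kE|\ge t\}$ consists of boundedly many intervals.

On an interval where $|E^{(k)}|\ge t$, the set $\{|E|\le s\}$ has length at most $C_k(s/t)^{1/k}$ (Carbery, Christ and Wright, 1999). Integrating over the lines proves the lemma. ∎

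Call an affine map *normalized* if its coefficient vector has norm one. The restriction of a nonzero affine function to an ovaloid has a nonzero 2-jet at every point. On an analytic ovaloid, compactness and Lemma 5 therefore give

$$
\rho\{x:\|\xi(x)\|\le s\}\le Cs^{1/2}\qquad\text{for normalized }\xi. \tag{13}
$$

On an ovaloid we also have, for unit vectors $e$,

$$
c\|e-\nu(x)\|\le\theta(x,e)\le C\|e-\nu(x)\|. \tag{14}
$$

For the upper bound, (2) gives $\langle e,x'-x\rangle\le\|e-\nu(x)\|t-ct^2$ with $t=\|x'-x\|$. The lower bound follows from (3) when $\langle e,\nu(x)\rangle\ge0$, and from compactness otherwise.

### B.9 Proof of Theorem 3

Suppose $h_n\le h\le C$ and $\xi=\beta(\nu(x)+e)$, where $\beta$ is comparable to $h^{-2}$ and $\|e\|\le Ch$. By (2), the function $g(x')=\langle\xi,x-x'\rangle$ satisfies the hypothesis of Lemma 4. The label coordinate of the head $(\xi,0)$ then has mean squared error at most $Ch^{2\alpha}$ at $x$. Our decoder selects one such head according to $x$, so $\kappa=1$ suffices.

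**Part 1.** Extend $\nu$ smoothly to $\mathbb R^D$. Let $\xi_k$ be its first-order Taylor polynomials at the points of a $Cm^{-1/d}$-net of $\mathcal M$ of size $m$. Every $x$ has some $k$ with $\|\xi_k(x)-\nu(x)\|\le Cm^{-2/d}$. Use the heads $h^{-2}\xi_k$ with $h=\max(h_n,m^{-2/d})$. On an ellipsoid, use $h_n^{-2}$ times the gradient of the defining quadratic.

**Part 2.** Take normalized $\xi_1,\dots,\xi_m$ for which the integral defining $\Delta(m)$ is at most $C\Delta(m)+h_n^{2\alpha}$. Use all heads $2^l\xi_k$ with $|l|\le C\log n$.

By (13), the queries where some $\|\xi_k(x)\|\le n^{-6}$ have measure at most $Cn^{-2}\le Ch_n^{2\alpha}$. Predict zero there. At every other query, put $h=\max(h_n,\min_k\theta(x,\xi_k(x)))$. By (14), one of the heads has the required form. Integrating the bound $Ch^{2\alpha}$ completes the proof. ∎

### B.10 Proof of Theorem 4

All three lower bounds use the same union bound. Let $B\subset\mathcal M$ and $r<1$. If every normalized affine $\xi$ satisfies

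$$
\rho\{x\in B:\theta(x,\xi(x))\le r\}\le\frac{\rho(B)}{2m},\qquad\text{then}\qquad\Delta(m)\ge\tfrac12\rho(B)\,r^{2\alpha}. \tag{15}
$$

**Part 1.** The field $\nabla\Phi$ is affine except in its first $j$ variables. Linearize it on a grid of at most $m$ points in those variables. The error is at most $Cm^{-2/j}$, and (14) gives the upper bound.

For the lower bound, put $p=D-j\ge4$. By (15), it suffices to show that, for small $r$,

$$
\rho\{\theta(x,\xi(x))\le r\}\le Cr^{j/2}\log^2(1/r).
$$

By (13), we may discard the set where $\|\xi(x)\|\le r^j$. Elsewhere $\|\xi(x)\|/\|\nabla\Phi(x)\|$ lies in one of $O(\log(1/r))$ dyadic ranges. Rescale $\xi$ for each range and use (14). It remains to prove, for every matrix $M$ and vector $\xi_0$, that

$$
\rho(X)\le Cr^{j/2}\log(1/r),\quad\text{where } X=\Big\{x\in\mathcal M_j:\min_{\lambda\in[1,2]}\|Mx+\xi_0-\lambda\nabla\Phi(x)\|\le Cr\Big\}. \tag{16}
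$$

Let $\chi\ge0$ be a product of smooth one-variable cutoffs, equal to 1 near $\mathcal M_j$. Let $\phi\ge0$ be a Schwartz function with compactly supported Fourier transform and with $\phi\ge1$ on a sufficiently long fixed interval about zero. Set

$$
I_\delta=\int_{1/2}^3\int_{\mathbb R^D}\chi(x)\,\frac1\delta\,\phi\Big(\frac{\Phi(x)-b}\delta\Big)\prod_{l=1}^D\phi\Big(\frac{(Mx+\xi_0-\lambda\nabla\Phi(x))_l}{r}\Big)\,dx\,d\lambda .
$$

The coarea formula gives $\lim_{\delta\to0}I_\delta\ge c\,r\rho(X)$.

Now apply Fourier inversion to each factor $\phi$. Since $\Phi$ is a sum of functions of one coordinate, the $x$-integral factors into one-dimensional oscillatory integrals $\mathcal J_l$:

$$
I_\delta\le Cr^D\int_{\mathbb R}\int_{1/2}^3\int_{\|\tau\|_\infty\le C/r}\ \prod_{l=1}^D|\mathcal J_l|\ d\tau\,d\lambda\,d\tau_0 .
$$

We use van der Corput's estimate: with a fixed smooth cutoff, a phase whose second derivative is at least $s$ in size gives an integral of size $O(s^{-1/2})$ (Stein, 1993, Chapter VIII).

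For $l\le j$, the phase has second derivative $(\tau_0-\lambda\tau_l)e^t$, so $|\mathcal J_l|\le C|\tau_0-\lambda\tau_l|^{-1/2}$.

For $l>j$, the phase is $\tau_0t^2/2+w_lt$ with $w_l=(M^\top\tau)_l-\lambda\tau_l$. Writing $T=1+|\tau_0|$, we have

$$
|\mathcal J_l|\le CT^{-1/2}(1+|w_l|/T)^{-2}.
$$

This follows from van der Corput's estimate when $|w_l|\le CT$, and from three integrations by parts otherwise.

Let $M'$ be the last $p\times p$ diagonal block of $M$. We integrate in four stages.

1. The variables $\tau_l$ with $l>j$ give at most $CT^{-p/2}r^{-p}\min\{1,(rT)^p/|\det(M'-\lambda I)|\}$.
2. The variables $\tau_l$ with $l\le j$ give a factor $Cr^{-j/2}$.
3. The modulus of the determinant is at least the $p$-th power of the distance from $\lambda$ to the spectrum of $M'$. The $\lambda$-integral of the minimum is therefore at most $C\min(1,rT)$.
4. Since $p\ge4$, we have $\int T^{-p/2}\min(1,rT)\,d\tau_0\le Cr\log(1/r)$.

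Thus $I_\delta\le Cr^{1+j/2}\log(1/r)$, which proves (16).

**Part 2.** In an analytic chart $\varphi$, put $E_l(u)=\langle\xi(\varphi(u)),\partial_l\varphi(u)\rangle$. These are the coefficients of the one-form $\langle\xi(x),dx\rangle$ on $\mathcal M$. By (3),

$$
\theta(x,\xi(x))\le r\quad\Longrightarrow\quad\|E\|\le Cr\|\xi(x)\|. \tag{17}
$$

At any point of the ovaloid there are affine coordinates $(u,z)$ in which it is the graph

$$
z=\tfrac12\|u\|^2+F(u)+O(\|u\|^4),\qquad F\text{ a cubic form}.
$$

The Fubini–Pick form vanishes at the point exactly when $\|u\|^2$ divides $F$. By the Maschke–Pick–Berwald theorem, a connected nondegenerate hypersurface of dimension at least two on which this form vanishes identically lies in a quadric (Nomizu and Sasaki, 1994, Chapter II). Our ovaloid is not an ellipsoid. Hence it has a small compact patch $B$ on which these coordinates can be chosen smoothly, with $F$ bounded away from the multiples of $\|u\|^2$.

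In these coordinates the one-form still has affine coefficients, say

$$
\langle e_0+Mu+e_1z,\,du\rangle+(s_0+\langle e_2,u\rangle+s_1z)\,dz .
$$

Then $E(0)=e_0$, and the quadratic part $E^{(2)}$ of $E$ satisfies

$$
\langle E^{(2)}(u),u\rangle=\|u\|^2\langle\tfrac12e_1+e_2,u\rangle+3s_0F(u).
$$

So the 2-jet of $E$ controls $(e_0,s_0)$. In a fixed chart this means that, throughout $B$,

$$
\|\xi(x)\|\le C\big(\|E\|+\|DE\|+\|D^2E\|\big).
$$

Consider the points of $B$ where $\theta\le r$ and $s\le\|\xi(x)\|\le2s$. For small $r$, (17) gives $\|E\|\le Crs$. Some first or second derivative of some $E_l$, in one of finitely many fixed directions, must then be at least $cs$ in size. By Lemma 5 these points have measure at most $Cr^{1/2}$.

Sum over dyadic $s\ge r$, and use (13) for the remaining points. The total measure is at most $Cr^{1/2}\log(1/r)$, and (15) gives the claim.

**Part 3.** If $E$ vanishes to infinite order at a point, analytic continuation shows that $\xi$ is everywhere normal to $\mathcal M$, so $\xi=0$. The affine maps form a finite-dimensional space. Hence, for some $k\ge1$, the $k$-jet of $E$ at a fixed point determines $\xi$.

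By compactness, this jet has norm at least $c$ throughout a small patch $B$, for all normalized $\xi$. By (17) and Lemma 5, the measure in (15) is at most $Cr^{1/k}$. Thus $\Delta(m)\ge c\,m^{-2\alpha k}$.

Finally, the hypothesis says that the functionals $\xi\mapsto\langle\xi(x_l),v_l\rangle$ are linearly independent for some $D(D+1)$ pairs of a point $x_l\in\mathcal M$ and a tangent vector $v_l$ at $x_l$. This is a $C^1$-open condition. The determinant of these functionals is a nonzero polynomial in $(x_l,v_l)\in\mathbb R^{2D}$. An arbitrarily small polynomial perturbation of the embedding moves any distinct points, with nonzero tangent vectors, off its zero set. The condition is therefore also dense. ∎
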